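# How to Get an Exact State and Spanning Tree from a Finite Markov Chain Within a Constant Times the Cover Time from Its Starting State

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer watches one trajectory of an unknown irreducible Markov chain on a known finite set. The observer wants an exact sample from the stationary distribution, or a spanning arborescence drawn with probability proportional to the product of its transition probabilities. Propp and Wilson solved both problems in expected time proportional to the cover time from the *worst* starting state. They left open whether the cover time from the *actual* starting state, which can be exponentially smaller, is enough. We show that it is, for both problems. No exact algorithm can stop before it has seen every state, so the expected number of steps that our algorithm observes is within an absolute constant of optimal for each chain and each starting state.

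## 1. Introduction

Let $P$ be an irreducible Markov chain on a set $V$ of $n\ge2$ states, with stationary distribution $\pi$. A *tree* is a spanning arborescence directed towards its root. The weight of a tree or path is the product of its transition probabilities. Let $\Upsilon$ be the distribution on trees proportional to weight, and let $\Upsilon_y$ be $\Upsilon$ conditioned on the root being $y$. The *Random State* problem is to sample from $\pi$, and the *Random Tree* problem is to sample from $\Upsilon$.

We work in the *passive setting* of Propp and Wilson [16]. The algorithm knows $V$ but not $P$. It watches a trajectory $X_0=x,X_1,\dots$, which it cannot reset, and it has its own source of randomness. Its running time is the number of steps it observes.

Let $C$ be the first time by which every state has been visited, and let $T_c=\max_xE_xC$. Propp and Wilson obtain a random state in expected time $15T_c$ and a random tree in expected time $18T_c$ [16, Theorem 4 and Corollary 12]. Their lower bound is only $E_xC$, and their footnote 2 raises the possibility that an algorithm might profit from a favorable start. We close this gap.

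**Theorem 1** *There are an absolute constant $K$ and a passive algorithm with the following property. For every irreducible chain on a known finite set and every starting state $x$, the algorithm stops at a time $T$ with*
$$E_xT\le K\,E_xC$$
*and returns a tree distributed exactly according to $\Upsilon$. The root of this tree is $X_T$, and it is distributed exactly according to $\pi$.*

**Theorem 2** *If a passive algorithm returns a $\pi$-random state for every irreducible chain on $V$ started at $x$, then $T\ge C$ almost surely for every such chain.*

Theorem 2 was observed in [14] and [16]; we include a proof in section 7. There we also extend Theorem 1 to reducible chains with $E_xC<\infty$.

For an example of the gain, take the walk on $\{1,\dots,n\}$ that moves right with probability $2/3$ and left with probability $1/3$, staying put when the move is blocked. Start it at $1$. Then $E_1C\le3n$. But $\pi(1)=1/(2^n-1)$, and the expected time to reach $1$ from any other state is at least $3(2^{n-1}-1)$. The passive algorithms of [16] cover the state space at least twice, so they take exponential time. So does any algorithm that waits for a return to the start after the first cover. Ours takes time $O(n)$.

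Section 2 extracts from the first cover the information that is too expensive to collect again. Section 3 gives three subroutines. Section 4 gives the Random State algorithm and proves it exact, and section 5 bounds its running time. Section 6 builds the tree.

### 1.1. A Simple Example

Suppose $V=\{1,2\}$ and $x=1$, and put $p=P(1,2)$ and $q=P(2,1)$. Count the number $\ell$ of visits to $1$ before the chain reaches $2$. Then, for each of these visits, watch a geometric number of further steps, with values in $\{0,1,\dots\}$ and mean $1$. Output $1$ as soon as the chain returns to $1$, and output $2$ if it never does.

The output is $2$ with probability $E(1+q)^{-\ell}=p/(p+q)=\pi(2)$. The expected time is at most $2E_1C$, however small $q$ is. The general algorithm likewise weighs the recorded visits to each state against new attempts to reach that state.

### 1.2. History of Exact Sampling from an Unknown Chain

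Asmussen, Glynn, and Thorisson [5] showed that exact sampling is possible once the number of states is known. Aldous [1] gave an efficient method with small bias. Lovász and Winkler [14] gave an exact passive stopping rule whose running time is polynomial in the maximum hitting time $h$. The bounds of Propp and Wilson [16] are the best published ones we know of for the passive setting. Crank and Fill [7] proved that no exact sampler using one trajectory is interruptible, meaning that its output is independent of its running time.

Faster methods need more access to the chain. If it can be reset, cycle-popping runs within a constant times the mean hitting time [16]. Göbel, Liu, Manurangsi, and Pappik [10] turn rapid mixing into exact sampling when output probabilities can be computed.

### 1.3. History of Sampling Trees from a Trajectory

For reversible chains, the first-entrance tree of Broder [6] and Aldous [2] has law $\Upsilon_x$ and is complete at time $C$. Kandel, Matias, Unger, and Winkler [12] treated Eulerian digraphs. For a general chain the first-entrance tree is weighted by the *reversed* chain [11] [9], so it does not solve our problem, and its root is not random. Algorithms that are given the transition matrix, such as [4], do not apply in the passive setting. Table 1 summarizes the bounds for general chains.

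| Passive algorithm | Output | Expected time |
|---|---|---|
| Lovász, Winkler [14] | state | $O(h^2n\log n)$ |
| Propp, Wilson [16] | state | $\le15T_c$ |
| Propp, Wilson [16] | tree | $\le18T_c$ |
| Theorem 1 | state and tree | $O(E_xC)$ |
| any exact algorithm | state or tree | $\ge E_xC$ |

Table 1: Exact sampling from an unknown irreducible chain started at $x$.

### 1.4. Results That We Use

Let $T_u=\min\{i\ge0:X_i=u\}$, and define $T_B$ likewise for a set $B$. The first four facts below are standard [3].

- *Occupation identity.* If $S$ is a randomized stopping time of finite mean with $X_S=X_0=v$, then the expected number of visits to $u$ during $[0,S)$ is $\pi(u)E_vS$.
- *Kac's formula.* If $T_B^+$ is the first positive time in a nonempty set $B$, then $\sum_{u\in B}\pi(u)E_uT_B^+=1$.
- *Random target lemma.* The mean hitting time $\tau=\sum_u\pi(u)E_vT_u$ does not depend on $v$. In particular $\tau\le E_xC$.
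- *Markov chain tree theorem.* The root of an $\Upsilon$-random tree is $\pi$-random.
- *The Propp–Wilson sampler* [16, Theorem 4]. For any irreducible chain on a known finite set, an exact stationary sample can be obtained passively in expected time at most $15$ times the worst-case cover time.

All constants hidden in $O(\cdot)$ are absolute.

## 2. Loops and Exits

Let $A\subset V$ and $w\notin A$, with $A\cup\{w\}\ne V$. To *eliminate $w$ over $A$*, run the chain from $w$ until it leaves $A\cup\{w\}$, and cut the path at its last visit to $w$. The first part is the *loop*, and the second is the *exit*.

Any loop can be followed by any exit, and the weights multiply. Hence the two parts are independent, and each has probability proportional to its weight. We count both endpoints of a loop as visits, so a loop of length $0$ makes one visit.

For a function $k\ge0$ and a proper subset $A$ of $V$, let $M_A(k)$ be the restriction of $I-P+\operatorname{diag}(k)$ to $A$. The entry $M_A(k)^{-1}(v,u)$ is the total weight of the paths from $v$ to $u$ inside $A$, where each visit to a state $w$ carries an extra factor $1/(1+k(w))$. By Cramer's rule,
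$$M_{A\cup\{w\}}(k)^{-1}(w,w)=\frac{\det M_A(k)}{\det M_{A\cup\{w\}}(k)}.\tag{1}$$
By induction all these determinants are positive. Put $\varphi_A(k)=\det M_A(0)/\det M_A(k)$.

The next lemma is the usual telescoping calculation for loop-erased walks and loop soups; see Marchal [15] and Le Jan [13].

**Lemma 3** *Let $A'=A\cup\{w_1,\dots,w_s\}\ne V$, where the $w_i$ are distinct and outside $A$. Take independent loops, one for each $w_i$ over $A\cup\{w_1,\dots,w_{i-1}\}$, and let $\ell(u)$ be their total number of visits to $u$. Then*
$$E\prod_u(1+k(u))^{-\ell(u)}=\varphi_{A'}(k)/\varphi_A(k).$$

**Proof:** For one loop, the expectation is the left side of (1) divided by its value at $k=0$. This equals $\varphi_{A\cup\{w\}}(k)/\varphi_A(k)$. The product over the loops telescopes. $\square$

Name the states in *reverse* order of discovery, so that $u_n=x$ and $r=u_1=X_C$. Put $B_j=\{u_1,\dots,u_j\}$. Between its first visits to $u_i$ and $u_{i-1}$, the chain eliminates $u_i$ over $V\setminus B_i$. We call the resulting loop the *stored loop* of $u_i$. It stays inside $\{u_i,\dots,u_n\}$. We call the list of $n-1$ exits the *skeleton*. (A related decomposition of covering paths appears in [9].)

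The skeleton determines the names $u_i$. Given the skeleton, the stored loops are independent and have the laws above. **Until the end of section 5 we condition on the skeleton**, except where we write $E_x$.

Let $G=M_{V\setminus\{r\}}(0)^{-1}$, extended by zeros in row and column $r$. Thus $G(v,u)$ is the expected number of visits to $u$ before $T_r$, starting from $v$. With $c(u)=E_rT_u+E_uT_r$, the strong Markov property and the occupation identity give
$$G(v,u)\le G(u,u)=\pi(u)c(u).\tag{2}$$

An *excursion* runs from $r$ until the next visit to $r$. A *tour of $B_j$* consists of one or more excursions, continued until all of $B_j$ has been visited. Let $s_j$ be its expected length. Then $s_j$ is nondecreasing in $j$, and $c(u)\le s_j$ for $u\in B_j$.

A tour supplies replacements for the stored loops of $u_2,\dots,u_j$. Suppose it first visits these states in the order $w_1,\dots,w_{j-1}$. From its first visit to $w_i$ it eliminates $w_i$ over $(V\setminus B_j)\cup\{w_1,\dots,w_{i-1}\}$, finishing at $r$ or at $w_{i+1}$. Given the rest of the tour, these *fresh loops* are independent and have the correct laws.

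Let $\ell$ count the visits made by the fresh loops together with the stored loops of $u_{j+1},\dots,u_n$. Lemma 3 gives
$$E\prod_u(1+k(u))^{-\ell(u)}=\varphi(k),\qquad\text{where }\varphi=\varphi_{V\setminus\{r\}}.\tag{3}$$

A tour of all of $V$ may be far too long. What we can afford is the average
$$\Theta=\sum_j\pi(u_j)s_j.$$

**Lemma 4** *We have $\Theta\ge1$, and $E_vT_r\le\Theta$ for all $v$. Averaging over the skeleton, $E_x\Theta\le4E_xC$.*

**Proof:** First, $\pi(r)s_1=1$. Let $\kappa=\sum_uG(u,u)$. By (2), $E_vT_r\le\kappa\le\Theta$.

Differentiating (3) at $k=0$, with $j=1$, shows that $\kappa$ is the conditional expected number of visits made by all the stored loops. These visits occur at distinct times before $C$, so $E_x\kappa\le E_xC$.

Let $g(u,B)$ be the expected time to visit all of $B$ from $u$. A tour is complete once the chain has gone to $u_j$, then covered $B_j$, and then returned to $r$. Allowing one more step for the case $j=1$, we get
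$$s_j\le1+E_rT_{u_j}+g(u_j,B_j)+\kappa.$$
For a fixed state $u$, let $B(u)$ be the set of states not visited before $T_u$. If $u=u_j$ then $B(u)=B_j$. The strong Markov property gives $E_x\,g(u,B(u))=E_x(C-T_u)\le E_xC$. Hence
$$E_x\Theta\le1+\tau+E_xC+E_x\kappa\le4E_xC.\qquad\square$$

## 3. Young Points and Three Subroutines

As in regenerative simulation [5], we attach to a stationary state its *age*, the time since the last visit to $r$. A *point* is a triple $(u,a,U)$. Under the distribution $\Pi$, the pair $(u,a)$ has probability
$$\pi(r)\Pr\nolimits_r[X_a=u\text{ and }X_1,\dots,X_a\ne r],$$
and $U$ is independent and uniform on $[0,1]$. By the occupation identity, the state $u$ is $\pi$-random.

Fix a *scale* $t\ge1$ and put $z=t/(1+t)$. A point is *young* at this scale if $U\le z^a$, and *old* otherwise. Let $R(t,j)$ be the set of points that are young or have their state in $B_j$. This set increases with $t$ and with $j$. Points at $r$ have age $0$, so $R(t,1)$ is the set of young points. The set $R(t,n)$ contains every point.

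Let $L$ be the length of an excursion, and define
$$\lambda=1-Ez^L,\qquad m=\Pi(\text{young})=\pi(r)(1+t)\lambda,\qquad d=\frac1{\pi(r)\lambda}=\frac{1+t}m.$$
The formula for $m$ comes from summing $z^a$ over $0\le a<L$. As functions of $t$, the mass $m$ is nondecreasing, and $d=d(t)$ increases continuously to infinity.

Let $N$ be geometric with $\Pr[N=i]=(1-z)z^i$ for $i\ge0$, so that $EN=t$. Let $\nu$ be the law of $X_N$ when $X_0=r$, and define the row vector $\rho=\nu G/t$. This geometric clock plays the part of the random deaths in [16].

**Lemma 5** *Starting from $r$, the state and age at time $N$ have the law of $(u,a)$ under $\Pi(\,\cdot\mid\text{young})$. The old points with state $u$ have mass $m\rho(u)$. Thus*
$$\pi=m(\nu+\rho),\qquad \frac1m-1=\rho(V)\le\frac\Theta t.\tag{4}$$

**Proof:** The probability of state $u$ and age $a$ at time $N$ is
$$\sum_i\Pr\nolimits_r[X_i=r]\,(1-z)z^{i+a}\,\Pr\nolimits_r[X_a=u\text{ and }X_1,\dots,X_a\ne r].$$
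This is proportional to $z^a\,\Pi(u,a)$, which proves the first claim.

From $\nu=(1-z)\delta_r+z\nu P$ we get $\nu(I-P)=(\delta_r-\nu)/t$. Also $\nu G(I-P)=\nu-\delta_r$. So $\nu+\rho$ is invariant, and hence is a multiple of $\pi$. The multiple is determined by $\rho(r)=0$ and $\pi(r)=m\nu(r)$. Finally, $t\rho(V)=E_\nu T_r\le\Theta$. $\square$

Every subroutine below begins and ends with the chain at $r$, so separate calls use independent randomness.

### 3.1. Testing a State

A *trial* for $u\ne r$ watches the chain for $N$ steps and then continues until the chain is at $r$. It succeeds if $u$ is visited at some time $\ge N$. Its mean length is $t+E_\nu T_r=t/m$, and its success probability is $\sigma(u)=\Pr_\nu[T_u<T_r]>0$. From now on let $k(u)=\sigma(u)/t$ and $k(r)=0$. Then
$$\rho(u)=k(u)G(u,u),\qquad k(u)\le1/t.\tag{5}$$

The procedure `Test(u)` draws a geometric number with values in $\{0,1,\dots\}$ and mean $1/t$. It runs that many trials, stopping at the first success. It reports a *hit* if a trial succeeds and a *miss* otherwise.

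A miss has probability $1/(1+k(u))$. The expected number of trials is $\Pr[\text{hit}]/\sigma(u)=\Pr[\text{miss}]/t$, so the expected time is $\Pr[\text{miss}]/m$.

Suppose that a procedure calls `Test(u)` a random number of times, deciding on each call before making it. Let $\mu(u)$ be the expected number of misses. Then the expected number of hits is $k(u)\mu(u)$. By (2), (4), and (5), the expected time spent in these calls is
$$\frac{\mu(u)}m=\left(\frac{\mu(u)}{G(u,u)}\,\nu(u)+k(u)\mu(u)\right)c(u).\tag{6}$$

### 3.2. Drawing a Point

**Lemma 6** *There is a procedure* `Draw(t,j)` *that returns a point with law $\Pi(\,\cdot\mid R(t,j))$ in expected time $O(d+s_j)$.*

**Proof:** We simulate an irreducible chain $Q$ on $B_j\cup\{*\}$. While $Q$ is at $*$, the real chain is at $r$.

- From $u\in B_j$, with probability $1/2$, follow the real chain to its next visit to $B_j$.
- Otherwise, if $u\ne r$, stay put. If $u=r$, watch an excursion, of length $L$ say, and move to $*$ with probability $1-z^L$.
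- From $*$, move to $r$ with probability $1/(2+2t)$, and otherwise stay put.

The measure equal to $\pi$ on $B_j$ and to $m$ at $*$ is invariant, since $\pi(r)\lambda/2=m/(2+2t)$. Its total mass is $Z=\pi(B_j)+m$.

Run $Q$ from $r$ until it has visited all its states and returned to $r$. On average it takes at most $2\pi(r)s_j$ steps from $r$ to cover $B_j$, and $2/\lambda=2\pi(r)d$ steps from $r$ to reach $*$. By the occupation identity for $Q$, this run has mean length at most $2Z(d+s_j)$. The same quantity bounds the expected time for $Q$ to reach $r$ from any state. So the worst-case cover time of $Q$ is at most $4Z(d+s_j)$.

Apply the Propp–Wilson sampler to $Q$, and then wait until $Q$ is at $r$. This takes at most $62Z(d+s_j)$ steps of $Q$ on average, of which at most $62\pi(u)(d+s_j)$ are taken from $u\in B_j$. A step from $u$ costs $\frac12E_uT_{B_j}^+$ real steps on average, plus $1/(2\pi(r))$ if $u=r$. By Kac's formula the expected real time is at most $62(d+s_j)$.

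We now turn the sample into a point.

- If the sample is $*$, generate $(u,a)$ as in Lemma 5, take $U$ uniform on $[0,z^a]$, and return this point. With the wait for $r$, this costs at most $d$.
- If the sample is $r$, start again.
- If the sample is $u\in B_j\setminus\{r\}$, watch excursions until one visits $u$, at a cost of $c(u)\le s_j$. Let $a$ be the time of that excursion's last visit to $u$, and take $U$ uniform on $[0,1]$. Return $(u,a,U)$ if it is old, and otherwise start again.

In the last case the law of $a$ is proportional to $\Pi(u,a)$, because the chance of no further visit to $u$ does not depend on $a$. So each round returns a point according to the restriction of $\Pi/Z$ to $R(t,j)$. A round succeeds with probability at least $\max(m,\pi(B_j))/Z\ge1/2$. $\square$

### 3.3. Increasing the Scale

The procedure `Grow(t,j)` has three steps.

1. Watch excursions, stopping with probability $1-z^L$ after one of length $L$. Let $N_1$ be their number.
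2. Watch a tour of $B_j$. Let $N_2$ be its number of excursions.
3. Watch $8(N_1+N_2)$ more excursions, of total length $D$. Return $t'=2t+D$.

**Lemma 7** `Grow(t,j)` *takes expected time $9(d+s_j)$. It satisfies $Et'\le10d+8s_j$ and*
$$\Pr[\,d(t')\ge2\max(d,s_j)\,]\ge1/4.$$

**Proof:** We have $EN_1=\pi(r)d$, $EN_2=\pi(r)s_j$, $EL=1/\pi(r)$, and $t\le d$. Wald's identity gives the first two claims.

Dividing the excursions into independent blocks of $\lfloor y\rfloor$ shows that $\Pr[N_i\le y]\le y/EN_i$. Put $\Delta=2\max(d,s_j)$. With probability at least $1/2$, therefore, step 3 uses at least $2\pi(r)\Delta$ excursions.

Choose $t_0$ with $d(t_0)=\Delta$, and let $z_0$ and $\lambda_0=1/(\pi(r)\Delta)$ be the corresponding parameters. Given that step 3 uses at least $2/\lambda_0$ excursions,
$$\Pr[D\le t_0]\le z_0^{-t_0}Ez_0^D\le e\,(1-\lambda_0)^{2/\lambda_0}\le1/e.$$
Since $\frac12(1-1/e)>\frac14$, the last claim follows. $\square$

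## 4. The Random State Algorithm

As in reservoir sampling [17], the algorithm keeps a candidate $Y$ that represents the part $R(t,j)$ of the sample space dealt with so far. Enlarging $R(t,i-1)$ to $R(t,i)$ should replace $Y$ by $u_i$ with odds
$$b_i=\frac{\Pi(R(t,i)\setminus R(t,i-1))}{\Pi(R(t,i-1))}=\frac{\rho(u_i)}{1+\rho(B_{i-1})}.$$
Testing $u_i$ once for each recorded visit produces a hit with odds at least $b_i$. Only after a hit do we pay for a tour of $B_i$, and we then have time to correct the excess. Figure 1 gives the algorithm.

```
RandomState():
  watch until time C; record the skeleton and the stored loops
  t ← 1;  j ← 1;  Y ← state of Draw(t,j)
  loop                                     (each pass is a "stage")
    watch a tour of B_j
    ℓ ← visit counts of its fresh loops and of
         the stored loops of u_{j+1}, ..., u_n
    for i ← 2 to n                         (the "scan")
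      call Test(u_i) ℓ(u_i) times; end the scan at the first hit
    if there was no hit then return Y
    J ← the index i at which the hit occurred
    if J > j then
      R ← R(t,J−1);  j ← J
      if Confirm(J) then Y ← u_J
    else
      R ← R(t,j)
    t ← Grow(t,j)
    ω ← Draw(t,j)
    if ω is not in R then Y ← state of ω
```

Figure 1: The Random State algorithm. `Test` and `Confirm` use the current scale $t$.

The procedure `Confirm(i)` calls `Draw(t,i−1)` and returns true if the point is young. Otherwise let $v\in B_{i-1}\setminus\{r\}$ be the state of the point. The procedure then returns true exactly when both of the following experiments succeed.

1. Wait for $u_i$, and then watch until $r$. Succeed if $v$ is visited on the way from $u_i$ to $r$.
2. Wait for $v$, record the path from there until it reaches $u_i$ or $r$, and then wait for $r$. Fail if the recorded path ended at $r$. Otherwise call `Test(w)` once for each of its visits to each $w\in B_{i-1}$, stopping at the first hit. Succeed if there is no hit.

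The stored loop of $u_i$ affects only the counts $\ell(u_i),\dots,\ell(u_n)$. At the start of a stage, no earlier scan has gone beyond the current index $j$. So the history since time $C$ has not depended on the stored loops of $u_{j+1},\dots,u_n$, and (3) holds conditionally on that history. All probabilities for a single stage are conditioned in this way.

Let $S_i$ be the probability that the scan has no hit at an index $\le i$. By (3), $S_i=\varphi(k1_{B_i})$. Put
$$G_i=M_{V\setminus\{r\}}(k1_{B_{i-1}})^{-1},\qquad\alpha_i=k(u_i)G_i(u_i,u_i)\le\rho(u_i).$$
Adding $k(u_i)$ to one diagonal entry multiplies the determinant by $1+\alpha_i$. Hence
$$S_{i-1}=(1+\alpha_i)S_i,\qquad\Pr[J=i]=\alpha_iS_i.\tag{7}$$

**Lemma 8** `Confirm(i)` *returns true with probability $b_i/\alpha_i$ and takes expected time $O(d+s_i)$.*

**Proof:** Write $u=u_i$, and let $p_v$ and $q_v$ be the success probabilities of the two experiments. Splitting paths at a first visit gives $G(u,v)=p_vG(v,v)$ and $G_i(v,u)=q_vG_i(u,u)$. The identity $G=G_i+G\operatorname{diag}(k1_{B_{i-1}})G_i$ and (5) now give
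$$\frac{\rho(u)}{\alpha_i}=\frac{G(u,u)}{G_i(u,u)}=1+\sum_{v\in B_{i-1}\setminus\{r\}}\rho(v)p_vq_v.$$
By Lemmas 5 and 6, the probability of returning true is the right side divided by $1+\rho(B_{i-1})$. This is $b_i/\alpha_i$.

The draw costs $O(d+s_i)$, and the two walks cost $O(c(u)+c(v))=O(s_i)$. For the tests, $\mu(w)\le G(v,w)\le G(w,w)$, and there is at most one hit in all. Summing (6) bounds their cost by $2s_i$. $\square$

Theorem 10 below shows that the algorithm stops almost surely. Its proof does not use the next theorem.

**Theorem 9** *Given the skeleton, the output of* `RandomState()` *has law $\pi$.*

**Proof:** For a set $R$ of points and a state $y$, define a probability distribution on $V$ by
$$\Psi(R,y)=\Pi(R)\,\delta_y+\Pi(\text{the point is outside }R\text{ and its state is in }\cdot\,).$$
Suppose $R\subset R'$. Draw a point from $\Pi(\,\cdot\mid R')$. Let $y'$ be its state if it lies outside $R$, and let $y'=y$ otherwise. Directly from the definition,
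$$E\,\Psi(R',y')=\Psi(R,y).\tag{8}$$

Consider the process equal to $\Psi(R(t,j),Y)$ at the start of each stage, and to $\delta_Y$ once the algorithm has stopped. Its initial mean is $\pi$. We show that it is a martingale.

Within a stage put $\Psi_i=\Psi(R(t,\max(i,j)),Y)$, using the values of $t,j,Y$ at the start of the stage. Then $\Psi_1$ is the current value of the process, and $\Psi_n=\delta_Y$. Suppose the scan reaches index $i$. Assign it the value $\Psi_i$ if there is no hit there, and the value of the process at the next stage if there is a hit. It suffices to show that this has mean $\Psi_{i-1}$.

If $i\le j$, this follows from (8). If $i>j$, put $R=R(t,i-1)$ and $\eta=\Pi(R)(\delta_Y-\delta_{u_i})$. There are two cases.

- With probability $1/(1+\alpha_i)$ there is no hit, and the value is $\Psi_i=\Psi_{i-1}+b_i\eta$.
- With probability $\alpha_i/(1+\alpha_i)$ there is a hit. By Lemma 8 and (8), the mean value is then $\Psi_{i-1}-(b_i/\alpha_i)\eta$.

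The two corrections cancel. The martingale is bounded, so $E\delta_Y=\pi$ when the algorithm stops. $\square$

## 5. Analysis of the Running Time

**Theorem 10** *Given the skeleton,* `RandomState()` *observes $O(\Theta)$ steps after time $C$ on average.*

**Proof:** Let $j^*$ be the least index with $\pi(B_{j^*})\ge1/2$, and put $B^*=B_{j^*}$. The indices $j\ge j^*$ carry mass at least $1/2$, so $s_{j^*}\le2\Theta$.

Choose a median value $\gamma$ of $c$ on $B^*$, so that $\{u\in B^*:c(u)\le\gamma\}$ and
$$H=\{u\in B^*:c(u)\ge\gamma\}$$
both have $\pi$-mass at least $1/4$. Then $\gamma\le s_{j^*}$. Put
$$F=\{u\in B^*\setminus\{r\}:c(u)\le\gamma/2\}.$$

Call a stage *early* if $m<1/8$ and *late* otherwise. The early stages come first. Below, $t,j,m,d$ denote values at the start of a stage, primes denote values at the start of the next, and unindexed sums run over stages.

*Step 1: There are few late stages.* By (4) and (7), a late stage has no hit with probability $S_n\ge e^{-\rho(V)}\ge e^{-7}$. So from any moment the expected number of remaining late stages is at most $e^7$.

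*Step 2: Few stages follow a hit outside $F$.* In an early stage, the old points with state in $\{u\in B^*:c(u)\le\gamma\}$ have mass more than $1/8$. By Lemma 5, (2), and (5), this mass is at most $m\gamma/t$. Therefore
$$d\le2t/m\le16\gamma\le32\Theta\qquad\text{in every early stage.}\tag{9}$$
In particular, if there is an early stage then $\gamma>0$, so $H$ is disjoint from $F\cup\{r\}$.

A hit at $u_J\notin F$ has $s_J\ge\gamma/2$, since either $c(u_J)>\gamma/2$ or $J>j^*$. By Lemma 7, every subsequent call of `Grow` gives $d'\ge\max(\gamma,2d)$ with probability at least $1/4$. Six such successes end the early stages, by (9). So a hit outside $F$ is followed by at most $24+e^7$ stages on average.

*Step 3: The scan seldom passes $B^*$ while $m$ is small.* Put $\beta=S_{j^*}/m$. We claim that
$$E\sum\beta=O(1).\tag{10}$$
Late stages have $\beta\le8$, and Step 1 accounts for them.

Consider an early stage and a state $v\in H$. Let $\xi$ be the state at which the chain from $v$ first enters $F\cup\{r\}$. By the occupation identity, the expected number of visits to $v$ before then is
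$$\pi(v)\bigl(E_vT_{F\cup\{r\}}+E[E_\xi T_v]\bigr)\ge\pi(v)\bigl(c(v)-Ec(\xi)\bigr)\ge\tfrac12G(v,v).$$
The first inequality uses $E_vT_r=E_vT_{F\cup\{r\}}+E[E_\xi T_r]$ and $E_rT_v\le E_rT_\xi+E_\xi T_v$. The second uses $c(\xi)\le\gamma/2\le c(v)/2$. It follows that $M_{V\setminus\{r\}}(k1_F)^{-1}(v,v)\ge G(v,v)/2$.

Expand $\det M_{V\setminus\{r\}}(k1_{F\cup H})$ in the variables $k(v)$, $v\in H$. Every coefficient is a determinant $\det M_A(k1_F)$, and so is positive. Keeping only the linear terms, and using (5), we get
$$S_{j^*}\le\varphi(k1_{F\cup H})\le\frac{2\varphi(k1_F)}{\rho(H)}\le16m\,\varphi(k1_F).$$
The last inequality holds because $m\rho(H)\ge1/4-m\ge1/8$.

If all the tests of the scan were carried out regardless of hits, $\varphi(k1_F)$ would be the probability of no hit in $F$. So $\beta$ is at most $16$ times the probability that the stage does not end with a hit in $F$. Summed up to and including the first stage that does not, these conditional probabilities have expectation at most $1$. By Step 2, only $O(1)$ stages follow on average, each with $\beta\le16$. This proves (10).

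*Step 4: Hits beyond $j^*$ are affordable.* By (4) and (7), in each stage
$$E[s_J;\,J>j^*]\le S_{j^*}\sum_{i>j^*}\rho(u_i)s_i\le\beta\Theta.$$
By (10), the sum of $s_J$ over all hits with $J>j^*$ has mean $O(\Theta)$.

*Step 5: $E\sum(d+s_j)=O(\Theta)$.* For an early stage that ends in a hit, put $y=\max(d,\min(s_{j'},2\Theta))$. By (9), $y\le32\Theta$. By Lemma 7, the nondecreasing quantity $\min(d,64\Theta)$ then rises by at least $y$ with probability at least $1/4$. So the sum of these $y$ has mean at most $256\Theta$.

Allowing $32\Theta$ for a final early stage, we get $E\sum_{\text{early}}d=O(\Theta)$. We also get $E\sum\min(s_j,2\Theta)=O(\Theta)$, because the first stage and each successor of a late stage contribute at most $2\Theta$ to this sum.

If $s_j>2\Theta$, then $j$ is the index of an earlier hit beyond $j^*$. By Step 2, each such hit is followed by $O(1)$ stages on average. Step 4 therefore gives $E\sum s_j=O(\Theta)$.

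It remains to bound $d$ in the late stages. There $d\le16t$, and a hit has probability at most $\rho(V)\le\Theta/t$. So $d\Pr[\text{hit}]\le16\Theta$ in each late stage. Lemma 7 and Step 1 give
$$E\sum t\le1+10E\sum_{\text{early}}d+160e^7\Theta+8E\sum s_j=O(\Theta).$$
Hence $E\sum_{\text{late}}d=O(\Theta)$.

*Step 6: The total.* By Lemmas 6, 7, and 8, the expected cost of everything except the scans is $O(E\sum(d+s_j))=O(\Theta)$.

By (7), the expected number of misses at $u_i$ in one scan is
$$\mu(u_i)=\Pr[J=i]/k(u_i)\le S_iG(u_i,u_i).$$
So the indices $i>j^*$ cost at most $\sum_{i>j^*}S_i\pi(u_i)c(u_i)/m\le\beta\Theta$. By (6), the remaining indices cost at most
$$\sum_{2\le i\le j^*}\bigl(S_i\nu(u_i)+\Pr[J=i]\bigr)s_i\le2E[s_J;\,\text{hit}]+2\Theta\Pr[\text{no hit}].$$
Here we used $S_is_i\le E[s_J;\text{hit}]+s_{j^*}\Pr[\text{no hit}]$ for $i\le j^*$.

Now sum over stages. We have $s_J\le s_{j'}$, and at most one stage has no hit. By (10) and Step 5, the scans cost $O(\Theta)$ in all. Every stage observes at least one step, so the algorithm stops almost surely. $\square$

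## 6. Random Spanning Trees from the Skeleton

The stored loops have been used to choose the root $y$, but the exits have not, and we now build the tree from them. We restore the eliminated states one at a time. For undirected graphs, Durfee, Peebles, Peng, and Rao [8] similarly recover a tree from a tree of a Schur complement.

Fix $y$ and $A\subset V\setminus\{y\}$. An *$A$-arc* is a path of positive length whose endpoints are outside $A$ and whose interior is in $A$. An *$A$-tree* gives each state outside $A\cup\{y\}$ an $A$-arc starting there, in such a way that following the arcs always leads to $y$.

Let $\Upsilon^A$ choose an $A$-tree with probability proportional to the product of the weights of its arcs. Then $\Upsilon^\emptyset=\Upsilon_y$. For $A=V\setminus\{y\}$ the only $A$-tree is the empty one.

Let $w\notin A\cup\{y\}$. Given an $(A\cup\{w\})$-tree $\mathcal T'$ and an exit $e$ for $w$ over $A$, define their *lift* as follows.

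1. Cut short every arc that passes through $w$, at its first visit to $w$.
2. If no arc was cut, give $w$ the arc $e$.
3. Otherwise consider the cut arcs whose original endpoint leads to $y$ by uncut arcs. There is at least one, namely the last cut arc on the route from any cut arc to $y$. Take the one whose starting state comes first in a fixed ordering of $V$, and give $w$ its final segment, from its last visit to $w$.

The result is an $A$-tree.

**Lemma 11** *If $\mathcal T'$ has law $\Upsilon^{A\cup\{w\}}$ and $e$ is an independent random exit for $w$ over $A$, then their lift has law $\Upsilon^A$.*

**Proof:** Let $f$ be the law of the exit. An arc through $w$ consists of an $A$-arc to $w$, a loop, and an exit $e'$. Summed over the loop, the weight of the last two parts is $f(e')$.

Fix an $A$-tree $\mathcal T$ of positive weight. Let $e_0$ be its arc out of $w$, and let $W$ be the product of the weights of its other arcs. We show that the lift equals $\mathcal T$ with probability $Wf(e_0)/Z'$, where $Z'$ is the normalizing constant of $\Upsilon^{A\cup\{w\}}$. This suffices, since $f$ is proportional to weight. If $w$ has no children in $\mathcal T$, the formula is immediate.

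Suppose $w$ has $s\ge1$ children. Deleting $w$ splits the states outside $A\cup\{w\}$ into the component $V_0$ of $y$ and the subtrees $V_1,\dots,V_s$ of the children. Let $p_i$ be the probability that an exit ends in $V_i$. Then $\sum_ip_i=1$.

A tree $\mathcal T'$ that lifts to $\mathcal T$ extends the arc of each child by a loop and an exit. The exits must join the components into a tree on $\{0,\dots,s\}$ directed towards $0$. By Cayley's formula, the total weight of such extensions is
$$\sum_{\text{trees}}\ \prod_{i=1}^sp_{\text{parent}(i)}=p_0(p_0+\dots+p_s)^{s-1}=p_0.$$
In addition, the exit selected by rule 3 must equal $e_0$. Which child is selected depends only on the tree of components, and that child's exit ends in $V_0$. So this requirement replaces one factor $p_0$ by $f(e_0)$ in every term. The total weight becomes $f(e_0)$, as required. $\square$

```
RandomTree():
  y ← RandomState();  let j be the index with u_j = y
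  list the states u_n, ..., u_{j+1} with their exits from the skeleton
  A ← V \ B_j
  while A ≠ V \ {y}
    wait until the chain is at a state w outside A ∪ {y}
    eliminate w over A;  append w and its exit to the list
    add w to A
  Tree ← the empty tree
  for each (w,e) in the list, from last to first
    Tree ← the lift of Tree and e
  return Tree
```

Figure 2: The Random Tree algorithm.

**Proof of Theorem 1:** We use the algorithm of Figure 2. By Theorem 9, $y$ has law $\pi$ and is independent of the skeleton. Condition on $y$. Write the list as $(w_1,e_1),\dots,(w_{n-1},e_{n-1})$, and put $A_i=\{w_1,\dots,w_i\}$.

The conditioning does not change the law of the skeleton, and the later exits come from new steps of the chain. So given $w_1,e_1,\dots,w_i$, the path $e_i$ has the law of an exit for $w_i$ over $A_{i-1}$.

We show by downward induction on $i$ that, given the first $i$ entries of the list, the $A_i$-tree built from the remaining entries has law $\Upsilon^{A_i}$. This is trivial for $i=n-1$. If it holds for $i$, then given $w_1,e_1,\dots,w_i$, that tree is independent of $e_i$. Lemma 11 then gives the statement for $i-1$. At $i=0$ the output has law $\Upsilon_y$. By the Markov chain tree theorem, its unconditional law is $\Upsilon$.

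If $j=1$, the chain is already at $y=r$ when `RandomState()` returns. Otherwise the while loop ends when the chain has visited all of $B_j\setminus\{y\}$ and then reached $y$. This takes expected time at most $s_j+E_rT_y\le2s_j$. In both cases $X_T=y$.

Given the skeleton, the index $j$ has probability $\pi(u_j)$, so the while loop costs at most $2\Theta$ on average. Theorem 10 and Lemma 4 now give
$$E_xT\le E_xC+O(E_x\Theta)=O(E_xC).\qquad\square$$

## 7. The Lower Bound and Reducible Chains

**Proof of Theorem 2:** Suppose the algorithm can stop before time $C$. Then there are a trajectory of some length $i$ that omits a state $v$, and a state $y$, such that on this trajectory the algorithm stops and returns $y$ with probability $\delta>0$. The number $\delta$ does not depend on the chain.

Consider chains with all entries positive, in which every transition between states other than $v$ has probability at least $1/(2n)$. Each of them must have $\pi(y)\ge\delta(2n)^{-i}$. But within this class $\pi(y)$ can be made arbitrarily small. If $y=v$, let the probabilities of entering $v$ tend to $0$. If $y\ne v$, let the probability of leaving $v$ tend to $0$. This is a contradiction. $\square$

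**Corollary 12** *The conclusions of Theorem 1 hold for every finite chain and starting state with $E_xC<\infty$, whether or not the chain is irreducible.*

**Proof:** The chain visits every state almost surely, so it has exactly one closed communicating class. Hence $\pi$ and $\Upsilon$ are well defined. Let $P_\varepsilon$ jump to $x$ with probability $\varepsilon$ from each state of that class, and otherwise follow $P$. Then $P_\varepsilon$ is irreducible, and its tree distribution tends to $\Upsilon$ as $\varepsilon\to0$.

An attempt to cover from $x$, abandoned at the first jump, has mean length at most $E_xC$ and succeeds with probability at least $1-\varepsilon E_xC$. So for small $\varepsilon$ the expected cover time of $P_\varepsilon$ from $x$ is at most $E_xC/(1-\varepsilon E_xC)$.

For each $i$, the probability of stopping by time $i$ with a given output is continuous in the transition matrix. By Theorem 1, $\Pr[T>i]\to0$ as $i\to\infty$, uniformly for small $\varepsilon$. Letting $\varepsilon\to0$ gives the law of the output, and Fatou's lemma gives the time bound. $\square$

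## 8. Caveats and Comments

The constant $K$ that this proof gives is large. When $E_xC$ is comparable to $T_c$, the explicit bounds of [16] are better. The gain is the factor $T_c/E_xC$, which is unbounded even for two states.

We have counted observed steps only. The algorithm stores the first cover, so it does not have the $O(n)$ memory bound of [16]. By [7], it is not interruptible.

The tree weights here are the transition probabilities of the observed chain. We make no claim about choosing the root in a digraph whose weighted out-degrees are unequal, and we do not improve the $O(\tau)$ bound for chains that can be reset.

## Open Problems

What is the best constant $K$ in Theorem 1, and can the theorem be proved with $O(n)$ memory? Theorem 2 holds almost surely, whereas Theorem 1 compares only means. Is there a passive tree sampler for which every quantile of $T$ is within a constant factor of the same quantile of $C$?

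## References

[1] D. Aldous. On simulating a Markov chain stationary distribution when transition probabilities are unknown. In *Discrete Probability and Algorithms*, IMA Volumes 72, pages 1–9. Springer, 1995.

[2] D. Aldous. The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM Journal on Discrete Mathematics*, 3:450–465, 1990.

[3] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

[4] N. Anari, N. Hu, A. Saberi, and A. Schild. Sampling arborescences in parallel. arXiv:2012.09502.

[5] S. Asmussen, P. W. Glynn, and H. Thorisson. Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation*, 2:130–157, 1992.

[6] A. Broder. Generating random spanning trees. In *30th Annual Symposium on Foundations of Computer Science*, pages 442–447, 1989.

[7] K. Crank and J. A. Fill. Interruptible exact sampling in the passive case. arXiv:math/0202136.

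[8] D. Durfee, J. Peebles, R. Peng, and A. B. Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. In *58th Annual Symposium on Foundations of Computer Science*, 2017.

[9] L. Fredes and J.-F. Marckert. A combinatorial proof of Aldous–Broder theorem for general Markov chains. arXiv:2102.08639.

[10] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

[11] Y. Hu, R. Lyons, and P. Tang. A reverse Aldous/Broder algorithm. arXiv:1907.10196.

[12] D. Kandel, Y. Matias, R. Unger, and P. Winkler. Shuffling biological sequences. *Discrete Applied Mathematics*, 71:171–185, 1996.

[13] Y. Le Jan. Markov loops and renormalization. *Annals of Probability*, 38:1280–1319, 2010.

[14] L. Lovász and P. Winkler. Exact mixing in an unknown Markov chain. *Electronic Journal of Combinatorics*, 2:R15, 1995.

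[15] P. Marchal. Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electronic Communications in Probability*, 5:39–50, 2000.

[16] J. G. Propp and D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*, 27:170–217, 1998.

[17] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11:37–57, 1985.
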